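# A short proof of the asymptotic robustness of studentized permutation tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung and Romano (2013) showed that a permutation test based on a studentized difference of asymptotically linear estimators is asymptotically valid even when the two populations differ. We give a short, self-contained proof under the same hypotheses. Conditioning shows that the law of a permuted sample is at most a constant times an i.i.d. law, which disposes of all remainder terms. Sorting then replaces the linear term by one that is independent of the data. The only limit theorems needed are the strong law of large numbers, the i.i.d. central limit theorem and Stirling's formula. The proof also covers $k$ samples. A counterexample shows that its rate condition on the sample sizes, which appears in the original two-sample theorems but not in the printed $k$-sample theorem, cannot be weakened.

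*AMS subject classifications.* Primary 62E20; secondary 62G10.

*Key words.* Behrens–Fisher problem, coupling, permutation test, studentization.

## 1. Introduction

This note concerns permutation tests that compare a parameter across populations which may differ in other respects. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent i.i.d. samples from distributions $P$ and $Q$ on an arbitrary measurable space. Put $N=m+n$ and
$$Z=(Z_1,\dots,Z_N)=(X_1,\dots,X_m,Y_1,\dots,Y_n).$$
Let $\Pi$ be a uniform random permutation of $\{1,\dots,N\}$, independent of $Z$, and write $Z_\Pi=(Z_{\Pi(1)},\dots,Z_{\Pi(N)})$. A statistic $T$ has permutation distribution
$$\hat R^T(t)=\Pr\{T(Z_\Pi)\le t\mid Z\}. \tag{1.1}$$
The permutation test rejects when $T(Z)$ exceeds the $1-\alpha$ quantile of $\hat R^T$, and randomizes in case of equality. If $P=Q$, exchangeability makes its rejection probability exactly $\alpha$.

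If only a parameter of $P$ and $Q$ agrees, the level can be wrong even in the limit (Romano [14]). Neuhaus [12] found, for censored data, that studentizing repairs this, and Janssen [9] treated the comparison of means. Chung and Romano [3] obtained the general result. They assume only that the estimator has a linear expansion, and a consistent variance estimator, under i.i.d. sampling from $P$, from $Q$ and from one mixture $\bar P$. The difficulty is that $Z_\Pi$ is not an i.i.d. sample and that (1.1) is a conditional law.

Their proof has four ingredients:

- Hoeffding's criterion [8], which calls for a joint limit law under two independent permutations;
- a Slutsky theorem for randomization distributions;
- a coupling that recycles most of the data into a sample from $\bar P$;
- contiguity of the hypergeometric and multinomial laws, through the limit law of their likelihood ratio.

We know of no other proof under these hypotheses. The survey of Ritzwoller, Romano and Shaikh [13] also describes the proof as a verification of Hoeffding's criterion. Bertanha and Chung [1] reuse the coupling, contiguity and Slutsky results in their extension to slower rates. Kim and Kim [10] assume the linear expansion under the permutation law, which here has to be proved.

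Our aim is to replace this machinery by two inequalities. First, $Z_\Pi$ is an i.i.d. sample from $\bar P$ conditioned on the number of draws from each population. Hence its first $m$ entries, and likewise its last $n$, have bounded density with respect to the i.i.d. law. Second, sort the influence values of the data, sort an independent sample from their limiting law, and shuffle the two lists by the same permutation. A second-moment bound shows that the two resulting differences of means are close. The second shuffled list is i.i.d. and *independent of the data*, so the conditioning in (1.1) has no effect on it. No second permutation, likelihood-ratio limit, or combinatorial or conditional central limit theorem is needed.

Both devices have precedents. The conditioning representation goes back at least to Erdős and Rényi [5]. Dümbgen, Samworth and Wellner [4] give explicit bounds on the hypergeometric-to-binomial density ratio, and Han and Niles-Weed [7] give related divergence bounds. Coupling a permutation statistic to an independent sum through ranks is due to Hájek [6], and Lockhart [11, Section 3.3] phrases Hájek's theorem in the Wasserstein metric. Bickel and Freedman [2] used convergence in that metric in a similar way for the bootstrap. Treating the remainder one permuted sample at a time is the idea of [3]. What we contribute is the combination, in which the comparison sample is independent of the data, and the counterexample.

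Section 2 states the two-sample theorems, and Section 3 treats $k$ samples and the rate condition. Section 4 states the three lemmas used. Complete proofs are in the Appendix.

## 2. The studentized two-sample test

Let $\theta(\cdot)$ be a real parameter, and consider $H_0:\theta(P)=\theta(Q)$. Call the estimators $\hat\theta_r$ *asymptotically linear at* a distribution $\nu$ if, for $U_1,U_2,\dots$ i.i.d. $\nu$,
$$r^{1/2}\big[\hat\theta_r(U_1,\dots,U_r)-\theta(\nu)\big]=r^{-1/2}\sum_{j=1}^r f_\nu(U_j)+o_P(1), \tag{2.1}$$
where $E_\nu f_\nu=0$ and $0<\sigma^2(\nu)=E_\nu f_\nu^2<\infty$. Call $\hat\sigma_r$ *consistent at* $\nu$ if $\hat\sigma_r(U_1,\dots,U_r)\to\sigma(\nu)$ in probability. The estimators need not be symmetric in their arguments, and no uniformity in $\nu$ is assumed.

Let $N\to\infty$ in such a way that, for some $p\in(0,1)$,
$$m/N-p=O(N^{-1/2}), \tag{2.2}$$
and put $\bar P=pP+(1-p)Q$. The next two results are Theorems 2.1 and 2.2 of [3]. (Positivity of $\sigma(\bar P)$ is implicit there, since the limit involves division by it.)

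**Theorem 2.1.** *Suppose that (2.2) holds and that $\hat\theta_r$ is asymptotically linear at $P$, $Q$ and $\bar P$. Put*
$$T=N^{1/2}\big[\hat\theta_m(X_1,\dots,X_m)-\hat\theta_n(Y_1,\dots,Y_n)\big],\qquad \tau^2=\frac{\sigma^2(\bar P)}{p(1-p)}.$$
*Whether or not $H_0$ holds, $\sup_t|\hat R^T(t)-\Phi(t/\tau)|\to0$ in probability.*

**Remark 2.1.** Under $H_0$, (2.1) and the central limit theorem give
$$T\xrightarrow{d}\mathcal N\Big(0,\ \frac{\sigma^2(P)}{p}+\frac{\sigma^2(Q)}{1-p}\Big). \tag{2.3}$$
This variance usually differs from $\tau^2$. Studentizing turns both into $1$.

**Theorem 2.2.** *Suppose in addition that $\hat\sigma_r$ is consistent at $P$, $Q$ and $\bar P$. Put*
$$S=\frac TV,\qquad V=\Big[\frac Nm\hat\sigma_m^2(X_1,\dots,X_m)+\frac Nn\hat\sigma_n^2(Y_1,\dots,Y_n)\Big]^{1/2}.$$
*Whether or not $H_0$ holds, $\sup_t|\hat R^S(t)-\Phi(t)|\to0$ in probability. Under $H_0$, the rejection probability of the permutation test based on $S$ tends to $\alpha$.*

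Here and below, a statistic may be defined arbitrarily where a denominator vanishes.

## 3. Generalizations

### 3.1. The $k$-sample test

Now let $Z$ list $k\ge2$ independent i.i.d. samples, the $i$th of size $n_i$ from $P_i$. Put $N=\sum_i n_i$, suppose that
$$n_i/N-p_i=O(N^{-1/2}),\qquad p_i>0,\quad i=1,\dots,k, \tag{3.1}$$
and let $\bar P=\sum_ip_iP_i$. Write $\hat\theta_{(i)}$ and $\hat\sigma_{(i)}$ for the estimates from the $i$th sample. To test $H_0:\theta(P_1)=\dots=\theta(P_k)$, Chung and Romano use
$$W=\min_{\mu\in\mathbb R}\sum_{i=1}^k\frac{n_i}{\hat\sigma_{(i)}^2}\big(\hat\theta_{(i)}-\mu\big)^2,$$
which they denote by $T_{n,1}$. For $k=2$ it equals $S^2$. Let $G_{k-1}$ be the c.d.f. of $\chi^2_{k-1}$.

**Theorem 3.1.** *Suppose that (3.1) holds, and that $\hat\theta_r$ is asymptotically linear and $\hat\sigma_r$ is consistent at $P_1,\dots,P_k$ and $\bar P$. Whether or not $H_0$ holds, $\sup_t|\hat R^W(t)-G_{k-1}(t)|\to0$ in probability. Under $H_0$, the rejection probability of the permutation test based on $W$ tends to $\alpha$.*

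The proof is unchanged if each sample has its own estimators, provided the $i$th pair satisfies the assumptions at $P_i$ and $\bar P$ with a common $f_{\bar P}$.

### 3.2. The rate condition

Theorem 3.1 of [3] is printed with only $n_i/N\to p_i$, although Lemma 5.3 of that paper assumes (3.1). The condition has to be restored. Already for two samples, the conclusion can fail for every sequence of sample sizes that violates it.

**Theorem 3.2.** *Let $m/N\to p\in(0,1)$ with $N^{1/2}|m/N-p|$ unbounded. There are $P,Q$ with equal means, and estimators satisfying all the other assumptions of Theorem 3.1 for the mean, such that along a subsequence $\hat R^W(t)\to G_1(4t)$ in probability. Along this subsequence the rejection probability tends to*
$$1-G_1\big(G_1^{-1}(1-\alpha)/4\big)>\alpha.$$

For $\alpha=0.05$ the limit is about $0.33$. The estimator is of Hodges' superefficient type. Remark 4.1 shows that sample means are not affected.

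## 4. Three technical ingredients

The lemmas are stated for $k$ samples, since this costs nothing. Section 2 is the case $(n_1,n_2)=(m,n)$.

### 4.1. A density bound

The first lemma shows that whatever is negligible for an i.i.d. sample from $\bar P$ is also negligible for a permuted sample.

**Lemma 4.1.** *Assume (3.1), and let $s=s(N)$ satisfy $\limsup s/N<1$. There is a constant $C$ such that, for all large $N$ and all measurable $A$,*
$$\Pr\{(Z_{\Pi(1)},\dots,Z_{\Pi(s)})\in A\}\le C\,\bar P^{\,s}(A).$$

**Remark 4.1.** This is the only place where the rate in (3.1) is used. If merely $n_i/N\to p_i>0$, the same proof with $n_i/N$ in place of $p_i$ gives the bound with $\bar P_N=\sum_i(n_i/N)P_i$ in place of $\bar P$. The rate can therefore be dropped from Theorems 2.1, 2.2 and 3.1 if the remainder in (2.1) for $\nu=\bar P$, and the error $\hat\sigma_r-\sigma(\bar P)$, are also negligible for samples of sizes $n_i$ from $\bar P_N$. This holds for the sample mean and sample standard deviation.

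### 4.2. A coupling by sorting

The second lemma removes the data from the linear part of the statistic.

**Lemma 4.2.** *Let $n_i/N\to p_i>0$ and $f\in L^2(\bar P)$, and let $F$ be the c.d.f. of $f$ under $\bar P$. One can construct $\Pi$ and $\xi=(\xi_1,\dots,\xi_N)$ such that:*

(i) *$\Pi$ is uniform and independent of $Z$;*

(ii) *$\xi$ is an i.i.d. sample from $F$ and is independent of $Z$;*

(iii) *for any constants $c_j=c_{N,j}$ with $\sum_jc_j=0$ and $\sum_jc_j^2=O(1)$,*
$$\sum_{j=1}^Nc_jf(Z_{\Pi(j)})=\sum_{j=1}^Nc_j\xi_j+o_P(1).$$

The pair $(\Pi,\xi)$ need not be independent of $Z$. Only the separate statements (i) and (ii) are used.

### 4.3. Removing the conditioning

**Lemma 4.3.** *Suppose that a statistic $K$ satisfies $K(Z_\Pi)=L_N+o_P(1)$, where $L_N$ is independent of $Z$ and converges in law to a continuous c.d.f. $G$. Then $\sup_t|\hat R^K(t)-G(t)|\to0$ in probability.*

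All $o_P$ terms refer to unconditional probability, so the ordinary form of Slutsky's theorem applies to them.

## 5. Conclusion

Up to a negligible error, a contrast of permuted estimators equals the same contrast of means of an i.i.d. sample that is independent of the data. The two-sample and $k$-sample theorems both follow from this representation, equation (A.2) below. It also separates the roles of the hypotheses. The linear term needs only a second moment and convergent sampling fractions. The rate condition serves only to control the remainder and the variance estimate, and in general it cannot be dispensed with.

## Appendix: Proofs

### A.1. The three lemmas

**Proof of Lemma 4.1.** Draw $N$ i.i.d. pairs $(J_j,U_j)$, where the label $J_j$ equals $i$ with probability $p_i$, and $U_j$ has law $P_i$ given $J_j=i$. The $U_j$ are then i.i.d. $\bar P$. Let $B$ be the event that each label $i$ occurs exactly $n_i$ times. Given $B$, all arrangements of the labels are equally likely, so $(U_1,\dots,U_N)$ has the law of $Z_\Pi$.

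Let $M$ be the largest point probability of the multinomial law with $N-s$ trials and cell probabilities $p_i$. Given the first $s$ pairs, $B$ prescribes the label counts of the other $N-s$, so it has conditional probability at most $M$. Therefore
$$\Pr\{(Z_{\Pi(1)},\dots,Z_{\Pi(s)})\in A\}=\frac{\Pr(\{(U_1,\dots,U_s)\in A\}\cap B)}{\Pr(B)}\le\frac{M}{\Pr(B)}\,\bar P^{\,s}(A).$$
The ratio is bounded, because Stirling's formula gives $M=O(N^{-(k-1)/2})$ and $\Pr(B)\asymp N^{-(k-1)/2}$.

To check these two standard estimates, put $g_\lambda(x)=e^{-\lambda}\lambda^x/x!$. The multinomial probability of $(x_1,\dots,x_k)$ in $r$ trials is $\prod_i g_{rp_i}(x_i)/g_r(r)$. Now $g_x(x)\sim(2\pi x)^{-1/2}$, and $1-1/y\le\log y\le y-1$ gives
$$0\le\log\frac{g_x(x)}{g_\lambda(x)}=x\log\frac x\lambda-x+\lambda\le\frac{(x-\lambda)^2}{\lambda}.$$
So $g_\lambda(x)\asymp\lambda^{-1/2}$ whenever $\lambda\to\infty$ and $x-\lambda=O(\lambda^{1/2})$. This applies to the mode $x=\lfloor\lambda\rfloor$ with $\lambda=(N-s)p_i$, which bounds $M$. By (3.1) it also applies to $x=n_i$ with $\lambda=Np_i$, which gives the order of $\Pr(B)$. ∎

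**Proof of Lemma 4.2.** Let $\rho$ be the permutation that makes $a_j=f(Z_{\rho(j)})$ nondecreasing, with ties broken by index. Let $b_1\le\dots\le b_N$ be a sorted i.i.d. sample from $F$, and let $\Gamma$ be a uniform permutation, with $Z$, $b$ and $\Gamma$ independent. Set
$$\Pi=\rho\circ\Gamma,\qquad \xi_j=b_{\Gamma(j)}.$$
Given $Z$, the permutation $\Pi$ is uniform, which is (i). A sorted i.i.d. sample is i.i.d. again after a uniform shuffle, and $\xi$ depends only on $(b,\Gamma)$, which gives (ii).

Write $E^*$ for expectation given $(Z,b)$. The differences $D_j=f(Z_{\Pi(j)})-\xi_j=a_{\Gamma(j)}-b_{\Gamma(j)}$ are conditionally exchangeable, with
$$E^*D_1^2=\Delta:=\frac1N\sum_j(a_j-b_j)^2.$$
Since $\sum_{j\ne l}c_jc_l=-\sum_jc_j^2$,
$$E^*\Big(\sum_jc_jD_j\Big)^2=\big(E^*D_1^2-E^*D_1D_2\big)\sum_jc_j^2\le2\Delta\sum_jc_j^2.$$
By the conditional Chebyshev inequality and bounded convergence, (iii) follows once $\Delta\to0$ in probability.

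To show this, we may take all samples to be initial segments of infinite i.i.d. sequences. Note that $f\in L^2(P_i)$, because $p_iP_i\le\bar P$. Apply the strong law to each sample. Almost surely, the empirical c.d.f. $F_a$ of the $a_j$ converges weakly to $F$, and its second moment converges to that of $F$. For the quantile functions on $(0,1)$, this says that $F_a^{-1}\to F^{-1}$ almost everywhere and $\|F_a^{-1}\|_2\to\|F^{-1}\|_2$. Fatou's lemma, applied to
$$2(F_a^{-1})^2+2(F^{-1})^2-(F_a^{-1}-F^{-1})^2\ge0,$$
gives $\|F_a^{-1}-F^{-1}\|_2\to0$. The same holds for the empirical c.d.f. $F_b$ of the $b_j$. Hence $\Delta=\|F_a^{-1}-F_b^{-1}\|_2^2\to0$. ∎

**Proof of Lemma 4.3.** Fix $\varepsilon>0$, and put $\delta=\Pr\{|K(Z_\Pi)-L_N|>\varepsilon\mid Z\}$. Since $L_N$ is independent of $Z$, for all $t$,
$$\Pr\{L_N\le t-\varepsilon\}-\delta\le\hat R^K(t)\le\Pr\{L_N\le t+\varepsilon\}+\delta.$$
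Here $E\delta\to0$, the c.d.f. of $L_N$ tends to $G$ uniformly, and $G$ is uniformly continuous. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### A.2. The main theorems

Take $\Pi$ and $\xi$ from Lemma 4.2 with $f=f_{\bar P}$. Cut $\{1,\dots,N\}$ into consecutive blocks of lengths $n_1,\dots,n_k$. Let $\hat\theta_i^*$ and $\hat\sigma_i^*$ be the estimates computed from block $i$ of $Z_\Pi$. Let $\bar f_i$ and $\bar\xi_i$ be the averages of $f(Z_{\Pi(j)})$ and $\xi_j$ over that block.

Block $i$ of $Z_\Pi$ has the same law as the first $n_i$ entries, and $n_i/N\to p_i<1$. Apply Lemma 4.1 to the set where the remainder in (2.1), for $\nu=\bar P$, exceeds $\varepsilon$ in absolute value. When $\hat\sigma_r$ is assumed consistent, apply it also to the set where $|\hat\sigma_{n_i}-\sigma(\bar P)|>\varepsilon$. This gives
$$\hat\theta_i^*=\theta(\bar P)+\bar f_i+o_P(N^{-1/2}),\qquad \hat\sigma_i^*=\sigma(\bar P)+o_P(1). \tag{A.1}$$

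For $i<k$, let $c_j$ equal $N^{1/2}/n_i$ on block $i$, $-N^{1/2}/n_k$ on block $k$, and $0$ elsewhere. Then $\sum_jc_j=0$ and $\sum_jc_j^2=N/n_i+N/n_k=O(1)$. By (A.1) and Lemma 4.2(iii),
$$N^{1/2}(\hat\theta_i^*-\hat\theta_k^*)=N^{1/2}(\bar\xi_i-\bar\xi_k)+o_P(1). \tag{A.2}$$

**Proof of Theorems 2.1 and 2.2.** For $k=2$, (A.2) reads $T(Z_\Pi)=L+o_P(1)$ with $L=N^{1/2}(\bar\xi_1-\bar\xi_2)$. The variable $L$ is independent of $Z$, and it tends in law to $\mathcal N(0,\tau^2)$ by the central limit theorem. Under the assumptions of Theorem 2.2, (A.1) also gives $V(Z_\Pi)\to\tau$ in probability, so $S(Z_\Pi)=L/\tau+o_P(1)$. Lemma 4.3 now yields both limits.

In particular, the $1-\alpha$ quantile $\hat c$ of $\hat R^S$ tends to $\Phi^{-1}(1-\alpha)$ in probability. Under $H_0$, $S(Z)$ is asymptotically standard normal, by (2.3) and consistency at $P$ and $Q$. The rejection probability lies between $\Pr\{S(Z)>\hat c\}$ and $\Pr\{S(Z)\ge\hat c\}$, and both tend to $\alpha$. ∎

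### A.3. The generalizations

**Proof of Theorem 3.1.** For $u\in\mathbb R^k$ and $w\in(0,\infty)^k$, put $\Psi(u,w)=\min_\mu\sum_iw_i(u_i-\mu)^2$. This function is continuous and is unchanged when a constant is added to every $u_i$. It is the squared distance from the vector $(w_i^{1/2}u_i)_i$ to the line spanned by $(w_i^{1/2})_i$. It therefore has law $\chi^2_{k-1}$ when the $u_i$ are independent $\mathcal N(0,1/w_i)$.

We have $W=\Psi(u,w)$ with $u_i=N^{1/2}\hat\theta_{(i)}$ and $w_i=n_i/(N\hat\sigma_{(i)}^2)$. The variables $N^{1/2}\bar\xi_i$ are independent and tend in law to $\mathcal N(0,\sigma^2(\bar P)/p_i)$, so they are tight. By (A.1), (A.2) and shift invariance,
$$W(Z_\Pi)=\Psi\Big(\big(N^{1/2}\bar\xi_i\big)_i,\ \big(p_i/\sigma^2(\bar P)\big)_i\Big)+o_P(1).$$
The leading term is independent of $Z$ and tends in law to $\chi^2_{k-1}$, so Lemma 4.3 applies.

Under $H_0$, let $\theta_0$ be the common parameter value. The variables $N^{1/2}(\hat\theta_{(i)}-\theta_0)$ are independent and tend in law to $\mathcal N(0,\sigma^2(P_i)/p_i)$, while $w_i\to p_i/\sigma^2(P_i)$ in probability. Thus $W(Z)$ also tends in law to $\chi^2_{k-1}$, and the level follows as in Section A.2. ∎

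**Proof of Theorem 3.2.** Put $d_N=|m/N-p|$. Pass to a subsequence on which $N^{1/2}d_N\to\infty$, so sparse that both sample sizes in each term exceed both sizes in the preceding term. Let $P$ be uniform on $\{-1,1\}$ and $Q$ uniform on $\{-2,2\}$.

For a sample of size $r$, let $h_r$ be the fraction of observations in $\{-1,1\}$, and let $\hat\sigma_r^2$ be the sample variance with divisor $r$. Call the sample *exceptional* if $r\in\{m,n\}$ for a term $(m,n)$ of the subsequence and $|h_r-m/N|<d_N/2$. Let $\hat\theta_r$ be half the sample mean on exceptional samples, and the sample mean otherwise.

An exceptional sample has $d_N/2<|h_r-p|<3d_N/2$. Under i.i.d. sampling from any fixed $\nu$, this has probability tending to $0$. Indeed, if $\nu\{-1,1\}=p$, then $h_r-p=O_P(N^{-1/2})=o_P(d_N)$. Otherwise $|h_r-p|$ has a positive limit while $d_N\to0$. So $\hat\theta_r$ is asymptotically linear, and $\hat\sigma_r$ is consistent, at every $\nu$ with finite positive variance. In particular, $W(Z)=S^2(Z)$ tends in law to $\chi_1^2$.

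In either block of $Z_\Pi$, however, $rh_r$ is hypergeometric, so $h_r$ has mean $m/N$ and variance at most $1/(4r)$. By Chebyshev's inequality, both blocks are exceptional with probability tending to $1$. Each block mean has expectation $0$ and variance at most $4/r$, so each block variance equals
$$4-3h_r+o_P(1)=4-3p+o_P(1)=\sigma^2(\bar P)+o_P(1).$$

Lemma 4.2 needs no rate condition. With $f(x)=x$ and $L$ as in Section A.2, it gives $W(Z_\Pi)=L^2/(4\tau^2)+o_P(1)$. By Lemma 4.3, $\hat R^W(t)\to G_1(4t)$ uniformly in probability. The critical value therefore tends to $G_1^{-1}(1-\alpha)/4$, which gives the stated rejection probability. ∎
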